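# Conjugate Points and Shocks under Control Constraints

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper deals with the free endpoint Bolza problem with $C^\infty$ data, dynamics affine in the control and a Lagrangian strongly convex in the control. Controls range over a polytope, or over a compact convex set defined by regular smooth inequalities. The Hamiltonian is then in general not twice differentiable, and extremals may switch infinitely often.

We prove that the optimal control is nevertheless unique, and the value function locally $C^{1,1}$, outside a closed set of Hausdorff codimension at least one. Outside a further set of codimension at least one, the value function has a Taylor expansion of every order, although it may be nowhere $C^2$ on an open set. For each initial time, and all initial states outside a set of codimension at least one, the matrix Riccati equation is unambiguous and solvable along the whole optimal trajectory. No genericity, analyticity or assumption on the switching structure is needed.

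**Key Words:** Hamilton-Jacobi-Bellman equation, control constraints, conjugate point, shock, piecewise smooth Hamiltonian system, Sard theorem.

**AMS Subject Classification:** 49L25, 49K15, 49N60, 35F21, 34A36

## 1 Introduction

Let $V(t,x)$ be the value of the Bolza problem
$$\text{minimize }\int_t^T L(s,x(s),u(s))\,ds+\varphi(x(T))\tag{1}$$
over the solutions in $\mathbf R^n$ of
$$x'=f(s,x)+g(s,x)u,\qquad x(t)=x,\qquad u(s)\in U\subset\mathbf R^m.\tag{2}$$
The Hamiltonian of this problem is
$$H(t,x,p)=\max_{u\in U}\big(\langle p,f(t,x)+g(t,x)u\rangle-L(t,x,u)\big),$$
and the characteristics of the equation $-V_t+H(t,x,-V_x)=0$ are the solutions of
$$x'=H_p(s,x,p),\quad -p'=H_x(s,x,p),\qquad x(T)=\xi,\quad p(T)=-\nabla\varphi(\xi).\tag{3}$$
Caroff and Frankowska [6] related their shocks, their optimality and the smoothness of $V$ to the blow-up of the Riccati equation
$$R'+H_{xp}R+RH_{px}+RH_{pp}R+H_{xx}=0,\qquad R(T)=-\varphi''(\xi),\tag{4}$$
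where $H_{px}=\partial_xH_p$. This requires $H$ to be twice differentiable, which typically fails when a control constraint becomes active. For instance, $x'=u\in[-1,1]$ and $L=u^2/2$ give $H_{pp}=1$ for $|p|<1$ and $H_{pp}=0$ for $|p|>1$.

For smooth Hamiltonians with $H_{pp}>0$, Fleming [8] proved that $V$ is smooth outside a closed set of codimension one. Finer results were obtained in [4, 10]; see also [3]. Control-affine systems with unconstrained controls and a generic terminal cost are treated in [1].

Much less is known under constraints. Semiconcavity shows that the nondifferentiability set of $V$ is countably rectifiable [5], but gives no bound on its closure. Sensitivity analysis as in [11] assumes finitely many nondegenerate junctions. For analytic data and polyhedral constraints, the bounds of Brunovský [2] and Sussmann [14] on the number of switchings lead to piecewise analytic solutions. No such bound holds for $C^\infty$ data. To our knowledge, it was not even known in this case that the shocks are nowhere dense.

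We prove Fleming's dimension bound under control constraints. Suppose that the data are $C^\infty$, the dynamics have linear growth, $L_{uu}>0$, and $U$ is a polytope or a compact convex set given by smooth convex inequalities with independent active gradients. Theorem 5.1 then gives three conclusions:

- Outside a **closed** set of Hausdorff dimension at most $n$ in $[0,T]\times\mathbf R^n$, the optimal control is unique and the optimal feedback is locally Lipschitz. Every time section of this set has dimension at most $n-1$.
- Outside a set of dimension at most $n$, $V$ has a Taylor expansion of **every order**.
- For each $t$, and for $x$ outside a set of dimension at most $n-1$, equation (4) has a solution on $[t,T]$ along the optimal trajectory. This solution does not depend on which active smooth piece of $H$ supplies the coefficients.

The second conclusion cannot be improved to smoothness on a dense open set. Problems with state or endpoint constraints are not covered.

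The main point of the proof is symplectic. Along all characteristics outside a thin set, the jumps of the Hessian of $H$ almost annihilate the tangent plane to the family of characteristics. This plane is Lagrangian and the jumps are symmetric, so the jumps of the linearized Hamiltonian field are almost nilpotent. Picard's iteration near such a characteristic therefore gains a power of the distance at each step. Finitely many steps can then be approximated by polynomials, however many switchings occur.

Several tools are borrowed. Lemma 2.3 adapts the mixing and composition arguments of Veselý and Zajíček [15] for delta-convex maps. First order sensitivity of nonsmooth flows was studied by Marx and Pauwels [12]. The use of polynomial approximation for Sard-type theorems is due to Yomdin [17], and coverings by balls that avoid a complex hypersurface appear in [9].

Section 2 establishes the variational equation for piecewise smooth Hamiltonian systems, and Section 3 the expansions of higher order. Section 4 shows that the Bolza problem fits this setting. The value function is studied in Section 5.

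## 2 Piecewise Smooth Hamiltonian Systems

Throughout, $\dim$ denotes Hausdorff dimension. A map has a *Taylor expansion of order $q$* at $\xi$ if its value at $\xi+\eta$ is a polynomial in $\eta$ up to $o(|\eta|^q)$. It is *strictly differentiable* at $\xi$ if, after subtracting a linear map, its Lipschitz constant on $B(\xi,r)$ tends to zero with $r$.

**Definition 2.1** *A continuous map $F$ is a selection of a countable family $(F_i)$ of $C^\infty$ maps if every compact set is covered by finitely many of the sets $\{F=F_i\}$. The piece $F_i$ is called active at the points of $\{F=F_i\}$.*

A selection is locally Lipschitz. Along any segment, its derivative coincides almost everywhere with that of an active piece; see [13].

Let $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, and let $F:[0,1]\times\mathbf R^{2N}\to\mathbf R^{2N}$ be a selection of Hamiltonian fields $F_i=J\nabla_zK_i(s,z)$ with $K_i\in C^\infty$. Let $\psi$ be $C^\infty$ on an open set $O\subset\mathbf R^N$. We assume that for every $\xi\in O$ the solution of
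$$Z'=F(s,Z),\qquad Z(0,\xi)=(\xi,\nabla\psi(\xi))$$
exists on $[0,1]$.

**Theorem 2.2** *There is a set $E\subset O$ with $\dim E\le N-1$ such that at every $\xi\in O\setminus E$:*

*i) $Z(s,\cdot)$ is strictly differentiable for all $s$;*

*ii) its derivative $Y(s)$ is injective and Lipschitz in $s$, and for almost all $s$,*
$$Y'(s)=D_zF_i(s,Z(s,\xi))\,Y(s)\quad\text{for every piece active at }(s,Z(s,\xi));$$

*iii) $Z(1,\cdot)$ has a Taylor expansion of every order.*

Statements i) and ii) follow from the two lemmas below, and iii) is proved in Section 3.

Countable unions preserve the dimension bound. We may therefore fix a closed ball $B_0\subset O$, a ball $B_1$ containing the unit neighborhood of $Z([0,1]\times B_0)$, and any finite family of pieces that suffices on $[0,1]\times B_1$. Denote by $\mathcal S$ the finite list of scalar components of the differences $F_i-F_l$. We write
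$$\delta^2_\eta v(\xi)=v(\xi+\eta)+v(\xi-\eta)-2v(\xi).$$

**Lemma 2.3** *There is a convex function $\Psi$ on $B_0$ such that, whenever $\xi\pm\eta\in B_0$ and $\sigma\in\mathcal S$,*
$$\sup_s|\delta_\eta^2Z(s,\cdot)(\xi)|\le\delta^2_\eta\Psi(\xi),\qquad \int_0^1\Big(\delta^2_\eta\,|\sigma(s,Z(s,\cdot))|\,(\xi)\Big)_+ds\le C\,\delta^2_\eta\Psi(\xi).\tag{5}$$

**Proof** — Set $\omega(s,z)=C_0|z|^2+\sum_{\sigma\in\mathcal S}|\sigma(s,z)|$. Since $\delta^2|\sigma|\ge-|\delta^2\sigma|$, for large $C_0$ the functions $\omega$ and $\omega-|\sigma|$ are convex in $z\in B_1$.

Fix $s$ and $z$. For small $\zeta$, pieces $F_i$ and $F_l$ that are active at $z+\zeta$ and $z-\zeta$ respectively are both active at $z$. Hence
$$\delta_\zeta^2F(z)=\delta_\zeta^2F_i(z)+(F_l-F_i)(z-\zeta).$$
Each component $\sigma$ of $F_l-F_i$ vanishes at $z$, so $\delta^2_\zeta|\sigma|(z)\ge|\sigma(z-\zeta)|$.

Thus, for large $C_0$ and every unit vector $e$, the continuous function $\omega+\langle e,F\rangle$ has nonnegative second differences at each point for all small $\zeta$. It is therefore convex, and $|\delta^2F|\le\delta^2\omega$ holds throughout $B_1$.

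Let $\lambda$ be a Lipschitz constant of $F$ and $\omega$ in $z$. Put $z_\pm=Z(s,\xi\pm\eta)$ and
$$a(s)=|\delta^2_\eta Z(s,\cdot)(\xi)|,\qquad b(s)=\omega(s,z_+)+\omega(s,z_-)-2\omega\big(s,\tfrac{z_++z_-}2\big)\ge0.$$
The midpoint of $z_\pm$ is at distance $a/2$ from $Z(s,\xi)$, so $a'\le b+\lambda a$.

Define $c(s,\xi)$ by
$$\partial_sc=\omega(s,Z)+2\lambda c,\qquad c(0,\xi)=C_1|\xi|^2,$$
where $C_1$ is so large that $\gamma(s):=\delta_\eta^2c(s,\cdot)(\xi)$ always satisfies $\gamma(0)\ge a(0)$. Then $\gamma'\ge b-\lambda a+2\lambda\gamma$, whence $(\gamma-a)'\ge2\lambda(\gamma-a)$. It follows that $\gamma\ge a$ and $\gamma'\ge b$.

So $\Psi=c(1,\cdot)$ is convex, and $\delta_\eta^2\Psi(\xi)$ dominates both $\sup a$ and $\int b$. Since $\omega-|\sigma|$ is convex, the integrand in (5) is at most $b+Ca$. $\square$

For $0<\alpha<1$ and $M\in\mathbf N$, define
$$\Omega_{\alpha,M}=\big\{\xi:\ B(\xi,2/M)\subset B_0,\ \ \delta^2_\eta\Psi(\xi)\le M|\eta|^{1+\alpha}\text{ for }|\eta|\le1/M\big\}.$$

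**Lemma 2.4** *The set $B_0\setminus\bigcup_M\Omega_{\alpha,M}$ has dimension at most $N-1+\alpha$. At every $\xi_0\in\Omega_{\alpha,M}$, statements i) and ii) of Theorem 2.2 hold. Moreover, with $z_0(s)=Z(s,\xi_0)$, for all $\sigma\in\mathcal S$ and all small $\rho$,*
$$\int_{\{s:\,|\sigma(s,z_0(s))|\le\rho\}}|D_z\sigma(s,z_0(s))\,Y(s)|\,ds\le C\rho^{\alpha/2},\tag{6}$$
*uniformly in $\xi_0\in\Omega_{\alpha,M}$.*

**Proof** — Let the measure $\mu$ be the Laplacian of $\Psi$. The function $\eta\mapsto\delta^2_\eta\Psi(\xi)$ is convex and nonnegative. Its maximum on $B(0,r)$ is therefore bounded by a multiple of its mean on $B(0,2r)$, and hence by
$$C\int_0^{2r}\tau^{1-N}\mu(B(\xi,\tau))\,d\tau.$$
By the density theorem [7, 2.10.19], $\mu(B(\xi,\tau))=O(\tau^{N-1+\alpha})$ outside an $\mathcal H^{N-1+\alpha}$-null set. This gives the first claim.

Let $\xi_0\in\Omega_{\alpha,M}$. By (5), the functions $\Psi$ and $\Psi+\langle e,Z(s,\cdot)\rangle$, $|e|=1$, are convex. On $B(\xi_0,2r)$ each exceeds a supporting affine function at $\xi_0$ by at most $Cr^{1+\alpha}$. The difference is then $Cr^\alpha$-Lipschitz on $B(\xi_0,r)$. This proves i), together with
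$$Z(s,\xi_0+\eta)=z_0(s)+Y(s)\eta+O(|\eta|^{1+\alpha}).$$

For $\eta=re$ with $|e|=1$, the integrand in (5) is consequently at least
$$2r|D_z\sigma\,Ye|-2|\sigma(s,z_0)|-Cr^{1+\alpha}.$$
So the integral in (6) is at most $C(r^\alpha+\rho/r)$. Taking $r=\sqrt\rho$ gives (6).

Letting $\rho\to0$, we see that for almost all $s$ the matrices $D_zF_i(s,z_0)Y$ agree for all active pieces. Their common value is the derivative of $F(s,Z(s,\cdot))$ at $\xi_0$. Dominated convergence in the integral equation for $Z$ yields the equation in ii). This equation is linear with bounded coefficients, and $Y(0)$ is injective, so $Y(s)$ is injective as well. $\square$

## 3 Taylor Expansions of Characteristics

Denote by $\ell(Q)$ the side of a cube $Q\subset\mathbf R^N$. The *weight* of a finite family of dyadic cubes is $\sum\ell(Q)^{N-1}$. The weight of the common refinement of several dyadic partitions is at most the sum of their weights, because each of its cubes belongs to one of them.

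Fix $\alpha$, $M$ and an integer $k\ge1$. Let $h$ be a small negative power of $2$, and set
$$j=\lceil4k/\alpha\rceil+1,\qquad d=3jk,\qquad\rho=h^{3j},\qquad\varepsilon=\rho^k=h^d.$$
Constants $C$ may change from line to line. They depend on the data and on $\alpha,M,k$, but not on $h$ or on the cube under consideration.

**Proposition 3.1** *Every dyadic cube $Q_0$ of side $\rho$ that meets $\Omega_{\alpha,M}$ has a dyadic partition of weight at most $C\rho^{N-2}$, on each cube of which $Z(1,\cdot)$ is within $C\rho^k$ of a polynomial of degree at most $C$.*

The proof needs three lemmas. Let $I$ be an interval and $Q$ a cube, with $|I|\le h$ and $\ell(Q)\le h$. Call a continuous map on $I\times Q$ *tame* if there is a list of at most $C$ polynomials, of degree at most $C$ and bounded by $C$ on $I\times Q$, such that at each point the map is within $C\varepsilon$ of one of them. We use the same word for maps of $s$ alone.

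Tameness is preserved by the compositions we need. Suppose that $w$ is tame and $C$-Lipschitz, and that $G$ is a selection of at most $C$ maps whose derivatives up to order $d$ are bounded by $C$. Then $G(s,w(s,\xi))$ is tame. Indeed, $(s,w)$ ranges over a set of diameter at most $Ch$, on which each piece of $G$ is within $Ch^d=C\varepsilon$ of a Taylor polynomial.

**Lemma 3.2** *Let $v$ be continuous on a connected set $A$ and, at each point, within $\varepsilon'$ of one of the polynomials $P_1,\dots,P_\nu$. Suppose that each polynomial $|P_a-P_b|^2-9\varepsilon'^2$ either vanishes identically or has no zero in $A$. Then $v$ is within $3\nu\varepsilon'$ of a single $P_a$ on $A$.*

**Proof** — The relatively closed sets $A_a=\{|v-P_a|\le\varepsilon'\}$ cover $A$. If $A_a$ meets $A_b$, then $|P_a-P_b|<3\varepsilon'$ at one point, and hence on all of $A$. By connectedness, any two nonempty sets $A_a$ are joined by a chain of such intersections. $\square$

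In particular, a tame map of $s$ alone is within $C\varepsilon$ of a single polynomial on each of at most $C$ subintervals. Its primitive, divided by $|I|$, is therefore tame. The next lemma extends this to maps depending on $\xi$.

**Lemma 3.3** *Let $v$ be tame and $C$-Lipschitz on $I\times Q$, where $I=[s_-,s_+]$ and $Q$ is dyadic. There is a dyadic partition of $Q$, of weight at most $Ch^{-2}\ell(Q)^{N-1}$, such that for each of its cubes $Q'$ the map*
$$\hat v(s,\xi)=\frac1{|I|}\int_{s_-}^sv(\tau,\xi)\,d\tau$$
*is tame on $I\times Q'$. Moreover, on $Q'$ the map $\hat v(s_+,\cdot)$ is within $C\varepsilon$ of a single polynomial of degree and size at most $C$.*

**Proof** — Let $P_a$ and $\varepsilon'=C\varepsilon$ be given by the tameness of $v$. Multiply $(s-s_-)(s-s_+)$ by all the nonzero polynomials $|P_a-P_b|^2-9\varepsilon'^2$, and let $\Pi(s,\xi)$ be the square-free part of the product.

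Let $\Delta(\xi)$ be the product of the leading coefficient and the discriminant of $\Pi$ with respect to $s$. It is a nonzero real polynomial of degree at most $C$. Call a cube of side $r$ *clear* if $\Delta$ has no zero in the ball of $\mathbf C^N$ with the same center and radius $4Nr$.

*Counting the cubes that are not clear.* For a large constant $C_0$, consider
$$\Delta_r=\Delta^2-C_0\sum_{|\beta|\ge1}r^{2|\beta|}(\partial^\beta\Delta)^2 .$$
By Taylor's formula, a cube of side $r$ is clear if $\Delta_r>0$ at its center.

If $C_1$ is large, every closed real ball of radius $C_1r$ contains a point where $\Delta_r>0$. By Markov's inequality, a maximum point of $|\Delta|$ on the ball will do. Hence the cubes that are not clear lie within $Cr$ of the real zero set of the nonzero polynomial $\Delta_r$.

By Wongkew's theorem [16], the $Cr$-neighborhood of such a zero set has volume at most $Cr\,\ell(Q)^{N-1}$ in $Q$. So at most $C(\ell(Q)/r)^{N-1}$ dyadic subcubes of side $r$ are not clear.

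Subdivide $Q$ until every cube is clear or has side at most $\varepsilon$. The resulting partition has weight at most $C\ell(Q)^{N-1}\log(1/\varepsilon)$. On a cube of side at most $\varepsilon$, we freeze $\xi$ at the center, with error $C\varepsilon$, and apply the remark preceding the lemma.

*Clear cubes.* Let $Q'$ be clear, of side $r$. On the associated complex ball, the roots of $\Pi(\cdot,\xi)$ are holomorphic and pairwise distinct. Two of them are the constants $s_\pm$. Simple real roots remain real as $\xi$ varies in $Q'$. The roots lying in $I$ can thus be listed, on $Q'$, as
$$s_-=\tau_0<\tau_1(\xi)<\dots<\tau_\nu=s_+,\qquad \nu\le C.$$

For $0<b<\nu$, the function $(\tau_b-s_-)/|I|$ omits the values $0$ and $1$ on the complex ball, and its value at the center lies in $]0,1[$. Schottky's theorem, applied on complex lines through the center, bounds it by an absolute constant on the ball of half the radius.

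By Lemma 3.2, on each band $\tau_b(\xi)\le s\le\tau_{b+1}(\xi)$ the map $v$ is within $C\varepsilon$ of a single polynomial $P_{a(b)}$. On this band, therefore,
$$\hat v(s,\xi)=\frac1{|I|}\int_{s_-}^sP_{a(b)}(\tau,\xi)\,d\tau+\gamma_b(\xi)+O(\varepsilon),$$
where $\gamma_b$ is a signed sum of such normalized primitives evaluated at the roots.

A polynomial of degree at most $C$ that is bounded on $I\times Q$ remains bounded on any fixed complex dilate of this box. So $\gamma_b$ is holomorphic and bounded by $C$ on the half ball.

Divide $Q'$ into cubes of side $hr$. By Cauchy's estimates, on each of them $\gamma_b$ is within $Ch^d$ of a Taylor polynomial. This proves tameness, and the last band gives the assertion about $s_+$. The last subdivision multiplies the weight by $h^{-1}$, and $\log(1/\varepsilon)\le Ch^{-1}$. $\square$

**Lemma 3.4** *Let $z_0=Z(\cdot,\xi_0)$ with $\xi_0\in B_0$. There are a partition $\mathcal I$ of $[0,1]$ into at most $C/h$ intervals of length at most $h$, and an index $i(s)$ constant on each of them, such that*
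$$|F(s,z_0(s))-F_{i(s)}(s,z_0(s))|\le C\varepsilon .$$

**Proof** — On an interval of length $h$, start Picard's iteration from the value of $z_0$ at the left endpoint. The $d$-th iterate is within $Ch^d$ of $z_0$. It is tame, because composition and integration preserve tameness.

Hence $z_0$ is tame, and so is the map formed by $F$ and all the pieces $F_i$ along $z_0$. On each of at most $C$ subintervals, these are within $C\varepsilon$ of polynomials $P$ and $P_i$. Some piece is active at each time, so $\min_i|P-P_i|\le C\varepsilon$. After at most $C$ further subdivisions, this minimum is attained by a fixed index. $\square$

**Proof of Proposition 3.1** — Pick $\xi_0\in Q_0\cap\Omega_{\alpha,M}$, and let $z_0$, $Y$, $\mathcal I$, $i(s)$ be as in Lemmas 2.4 and 3.4.

*Step 1. A moving frame.* Define $\bar z$, $A$ and $\Phi$ by
$$\bar z'=F_{i(s)}(s,\bar z),\quad\bar z(0)=z_0(0),\qquad A=D_zF_{i(s)}(s,\bar z),\qquad\Phi'=A\Phi,\quad\Phi(0)=I.$$
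Then $|\bar z-z_0|\le C\varepsilon$ and $\Phi$ is symplectic. On each interval of $\mathcal I$, the maps $\bar z$ and $\Phi^{\pm1}$ are smooth, with derivatives bounded independently of $h$.

Write $Z=\bar z+\Phi w$. Then $w'=G(s,w)$, where
$$G(s,w)=\Phi^{-1}\big[F(s,\bar z+\Phi w)-F_{i(s)}(s,\bar z)-A\Phi w\big].$$
On each interval of $\mathcal I$, $G$ is a selection of at most $C$ smooth maps with bounded derivatives. Also $|G(s,0)|\le C\varepsilon$.

For $\xi\in Q_0$, define
$$w_0(s,\xi)=Z(0,\xi)-Z(0,\xi_0),\qquad w_{l+1}(s,\xi)=w_0(s,\xi)+\int_0^sG(\tau,w_l(\tau,\xi))\,d\tau .$$
The map $w$ and the iterates $w_0,\dots,w_j$ are $C$-Lipschitz and take values in a ball $|w|\le C_2\rho$.

*Step 2. Fast convergence.* Suppose that $F_a$ is active at $(s,\bar z+\Phi w)$ for some $|w|\le C_2\rho$, or at $(s,z_0)$. Then every component $\sigma$ of $F_a-F_{i(s)}$ satisfies $|\sigma(s,z_0(s))|\le C\rho$. By (6), there is a function $\theta\ge0$ with $\int_0^1\theta\le C\rho^{\alpha/2}$ such that, at all these points,
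$$|(D_zF_a-A(s))Y(s)|\le\theta(s).$$
Combining this with Theorem 2.2 ii) and Gronwall's lemma gives $|Y(s)-\Phi(s)Y(0)|\le C\rho^{\alpha/2}$.

Let $\Lambda$ be the range of $Y(0)$. It is the graph of the symmetric matrix $\psi''(\xi_0)$, so $\Lambda^\perp=J\Lambda$. The derivative $\Gamma=\Phi^{-1}(D_zF_a-A)\Phi$ of an active piece of $G$ satisfies
$$|\Gamma|\le C,\qquad|\Gamma v|\le\beta(s)|v|\ \text{ for }v\in\Lambda,\qquad\text{where }\int_0^1\beta\le C\rho^{\alpha/2}.$$

Since $\Phi$ is symplectic, $\Gamma=J\Sigma$ with $\Sigma$ symmetric. If $e\in\Lambda^\perp$ is a unit vector, then $J^*e\in\Lambda$. Hence, for **every** $v\in\mathbf R^{2N}$,
$$|\langle\Gamma v,e\rangle|=|\langle v,\Sigma J^*e\rangle|\le\beta(s)|v|.$$
In the splitting $v=v^\parallel+v^\perp\in\Lambda\oplus\Lambda^\perp$, we have obtained
$$|(\Gamma v)^\parallel|\le\beta|v^\parallel|+C|v^\perp|,\qquad|(\Gamma v)^\perp|\le\beta|v|.$$

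Put $\kappa=\rho^{\alpha/4}$ and $\|v\|=|v^\parallel|+\kappa^{-1}|v^\perp|$. In this norm, $G(s,\cdot)$ is Lipschitz on the ball $|w|\le C_2\rho$ with constant $\beta+C\kappa+\beta/\kappa$. The integral of this constant is at most $C\kappa$. Therefore
$$\sup|w-w_j|\le(C\kappa)^j\sup\|w-w_0\|\le C\kappa^{j-1}\le C\varepsilon.\tag{7}$$

*Step 3. Approximation of the iterates.* The smooth map $w_0$ is within $C\varepsilon$ of one polynomial on $Q_0$. Suppose that $w_l$ is tame on $I\times Q$ for all $I\in\mathcal I$ and all cubes $Q$ of a dyadic partition $\mathcal D_l$ of $Q_0$. Then so is $G(s,w_l)$.

Apply Lemma 3.3 to each box $I\times Q$, and let $\mathcal D_{l+1}$ be the common refinement over $I\in\mathcal I$. Its weight is at most $Ch^{-3}$ times that of $\mathcal D_l$.

On each new cube, the integral over a whole interval $I$ is within $C\varepsilon|I|$ of a single polynomial of degree at most $C$ and size at most $C|I|$. Summing over the intervals increases neither the degree nor the length of the list. Thus $w_{l+1}$ is tame on the new boxes, and $w_{l+1}(1,\cdot)$ is within $C\varepsilon$ of a single polynomial on each new cube.

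Starting from $\mathcal D_0=\{Q_0\}$, we reach a partition $\mathcal D_j$ of weight at most $Ch^{-3j}\rho^{N-1}=C\rho^{N-2}$. Estimate (7) completes the proof. $\square$

**Proof of Theorem 2.2** — Statements i) and ii) follow from Lemma 2.4, since $\alpha$ is arbitrary.

For iii), take an integer $q\ge2$ and put $k=q^2$ and $r=\rho^q$, so that $\varepsilon=r^q$. At most $C\rho^{-N}$ cubes $Q_0$ meet $\Omega_{\alpha,M}$. The partitions given by Proposition 3.1 therefore have total weight at most $C\rho^{-2}$.

Let $E_r$ be the closed $r$-neighborhood of the union of the boundaries of all their cubes. We claim that $E_r$ is covered by
$$C\rho^{-2}r^{1-N}=Cr^{-(N-1+2/q)}$$
balls of radius $r$. Indeed, a cube of side $\ell\ge r$ requires $C(\ell/r)^{N-1}$ balls. The smaller cubes fill dyadic cubes of side $r$, each of which accounts for a weight of at least $r^{N-1}$.

As $h\to0$, the number $r$ runs through a geometric sequence. Hence the points that lie in infinitely many $E_r$ form a set of dimension at most $N-1+2/q$.

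Let $\xi\in\Omega_{\alpha,M}$ be outside this set. For all small $r$ in the sequence there are coefficients $a_\beta(r)$, $|\beta|\le C$, with
$$\Big|Z(1,\xi+\eta)-\sum_\beta a_\beta(r)\eta^\beta\Big|\le Cr^q\qquad(|\eta|\le r).$$
Consecutive values of $a_\beta(r)$ differ by at most $Cr^{q-|\beta|}$. For $|\beta|<q$ they thus converge, with error $O(r^{q-|\beta|})$. For $|\beta|\ge q$ we get $r^{|\beta|}a_\beta(r)=O(r^q\log(1/r))$. So $Z(1,\cdot)$ has a Taylor expansion of order $q-1$ at $\xi$.

The set where no expansion of order $q-1$ exists has therefore dimension at most $N-1+\max(\alpha,2/q)$. These sets increase with $q$, and $\alpha$ is arbitrary. Each of them, and hence their union, has dimension at most $N-1$. $\square$

## 4 Bolza Problem with Control Constraints

We return to problem (1), (2), under the following hypotheses.

**H₁)** The maps $f,g,L,\varphi$ are $C^\infty$ for $(t,x,u)\in\mathbf R\times\mathbf R^n\times\mathbf R^m$, and $|f|+|g|\le C(1+|x|)$ for $t\in[0,T]$.

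**H₂)** The matrix $L_{uu}$ is everywhere positive definite.

**H₃)** The set $U=\{c_1\le0,\dots,c_\nu\le0\}$ is nonempty and compact, and the $c_i$ are convex and $C^\infty$. Either all the $c_i$ are affine, or at each point of $U$ the gradients of the active constraints are linearly independent.

The following fact is standard in parametric programming; compare [13].

**Proposition 4.1** *Assume H₁)–H₃). The maximizer $u(t,x,p)$ in the definition of $H$ is unique and locally Lipschitz, and $H\in C^1$. There are $C^\infty$ functions $H_i$ such that $(H,\nabla H)$ is a selection of the maps $(H_i,\nabla H_i)$, the gradient being taken in $(t,x,p)$.*

**Proof** — Write $y=(t,x,p)$, and let $\mathcal P(y,u)$ be the function being maximized. By strict concavity and compactness, $u(y)$ is unique and continuous, and $\nabla H(y)=\mathcal P_y(y,u(y))$.

By the multiplier rule and Carathéodory's theorem, for each $y$ there is an index set $\mathcal A$ such that $u=u(y)$ solves
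$$\mathcal P_u(y,u)=\sum_{i\in\mathcal A}\lambda_i\nabla c_i(u),\qquad c_i(u)=0\quad(i\in\mathcal A),\tag{8}$$
with $\lambda_i\ge0$ and with independent gradients $\nabla c_i(u)$, $i\in\mathcal A$.

Suppose that $\mathcal A$ occurs at points arbitrarily close to $\bar y$. By H₃), these gradients are independent at $u(\bar y)$, so the multipliers have a unique nonnegative limit. At this limit, the Jacobian of (8) in $(u,\lambda)$ is invertible by H₂). Hence (8) has a locally unique smooth solution $(u_{\mathcal A},\lambda_{\mathcal A})$.

Near $\bar y$, the map $u$ is thus a selection of the $u_{\mathcal A}$. By (8), the function $\mathcal P(y,u_{\mathcal A}(y))$ has gradient $\mathcal P_y(y,u_{\mathcal A}(y))$. A countable covering and cut-off functions give the $H_i$. $\square$

We fix such a family of pieces. By H₁), system (3) has a unique solution $(X,P)(t,\xi)$ on $[0,T]$, and the map
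$$\Theta(t,\xi)=(t,X(t,\xi))$$
is locally Lipschitz and proper on $[0,T]\times\mathbf R^n$. Each characteristic is an admissible trajectory, with control $u(s,X,P)$ and cost
$$\mathcal J(t,\xi)=\varphi(\xi)+\int_t^T\big(\langle P,X'\rangle-H(s,X,P)\big)\,ds.$$
Optimal controls exist by convexity and compactness, and they satisfy the maximum principle (see [5]). Hence every optimal pair comes from a characteristic, and
$$V(t,x)=\min\{\mathcal J(t,\xi):X(t,\xi)=x\}.\tag{9}$$

Let $\mathcal C$ be the set of points near which $\Theta$ is not a bi-Lipschitz homeomorphism between relatively open subsets of $[0,T]\times\mathbf R^n$. It takes the place of the set of conjugate points.

**Theorem 4.2** *Assume H₁)–H₃).*

*i) The map $(t,\xi)\mapsto(X,P,H(t,X,P))$ is strictly differentiable and has Taylor expansions of every order outside a set of dimension at most $n$. For each fixed $t$, the same is true of $(X,P)(t,\cdot)$ outside a set of dimension at most $n-1$.*

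*ii) The set $\Theta(\mathcal C)$ is closed and has dimension at most $n$. Each of its time sections has dimension at most $n-1$.*

**Proof** — Put $\vartheta=T-t$ and
$$K(s,\vartheta,x,p)=-\vartheta H(T-\vartheta s,x,p).$$
For fixed $\vartheta$, apply Theorem 2.2 to this Hamiltonian, with $N=n$ and $\psi=-\varphi$. Then $Z(1,\xi)=(X,P)(t,\xi)$.

Next regard $\vartheta\in\,]0,T[$ as an additional state variable, with costate $\pi$, and take $N=n+1$ and $\psi(\vartheta,\xi)=-\varphi(\xi)$. Proposition 4.1 shows that Theorem 2.2 applies again. Along solutions,
$$\vartheta'=0,\qquad \pi'=H-\vartheta sH_t=(sH)',\qquad \pi(0)=0.$$
So $\pi(1)=H(t,X,P)$, and i) follows.

The set $\Theta(\mathcal C)$ is closed because $\mathcal C$ is closed and $\Theta$ is proper. Locally, the Lipschitz constant of $X(t',\cdot)-X(t,\cdot)$ is $O(|t'-t|)$. By the contraction principle, $(t,\xi)\notin\mathcal C$ whenever $X(t,\cdot)$ is strictly differentiable at $\xi$ with invertible derivative.

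Lipschitz maps do not increase dimension. In view of i), it remains to prove the following claim, for $v=\Theta$ and for $v=X(t,\cdot)$.

*Let $v$ be a continuous map from an open subset of $\mathbf R^N$ to $\mathbf R^N$. Let $A$ be the set of points where $v$ has expansions of every order and $\det Dv=0$. Then $\dim v(A)\le N-1$.*

Fix $q\ge1$. The set $A$ is covered by countably many compact sets on each of which
$$|v(\xi+\eta)-T_\xi(\eta)|\le M|\eta|^{q+1}\qquad(|\eta|\le1/M),$$
with polynomials $T_\xi$ of degree at most $q$ and coefficients bounded by $M$.

Comparing the expansions at $\xi$ and $\xi'$ on a ball of radius $|\xi-\xi'|$ gives Whitney's compatibility conditions. On each compact set, $v$ and $Dv$ therefore agree with a $C^q$ map and its derivative. The critical values of a $C^q$ map from $\mathbf R^N$ to itself are $\mathcal H^{N-1+1/q}$-null [7, 3.4.3]. Letting $q\to\infty$ proves the claim. $\square$

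## 5 Regularity of the Value Function

**Theorem 5.1** *Assume H₁)–H₃).*

*i) There is a closed set $S\subset[0,T]\times\mathbf R^n$ with $\dim S\le n$, all of whose time sections have dimension at most $n-1$, such that the following holds outside $S$. Finitely many characteristics pass through each point, and exactly one of them is optimal. The function $V$ is locally $C^{1,1}$, and the optimal feedback $u(t,x,-V_x(t,x))$ is locally Lipschitz.*

*ii) The function $V$ has a Taylor expansion of every order at each point outside a set of dimension at most $n$. For every $t$, so does $V(t,\cdot)$ outside a set of dimension at most $n-1$.*

*iii) For every $t<T$ and all $x$ outside a set of dimension at most $n-1$, the optimal characteristic has no conjugate point on $[t,T]$, in the following sense. There is a Lipschitz matrix function $R$ on $[t,T]$ which satisfies (4) almost everywhere, with the second derivatives of any active piece $H_i$ as coefficients.*

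**Proof** — We first compute the differential of $\mathcal J$. Let $\delta X$ be the difference between the states of two characteristics with nearby endpoints $\xi'$ and $\xi$. Since $\nabla H$ is locally Lipschitz, the difference between their integrands in $\mathcal J$ is $\langle P,\delta X\rangle'+O(|\xi'-\xi|^2)$. Integrating, and letting the initial time vary as well, we obtain
$$\mathcal J(t',\xi')-\mathcal J(t,\xi)=H\,(t'-t)-\langle P,X(t',\xi')-X(t,\xi)\rangle+O\big(|t'-t|^2+|\xi'-\xi|^2\big),\tag{10}$$
where $H$ and $P$ are taken at $(t,\xi)$.

*Proof of i).* Near a point outside $\Theta(\mathcal C)$, the proper map $\Theta$ has finitely many Lipschitz inverse branches $\Theta_a^{-1}$. By (10), the functions $W_a=\mathcal J\circ\Theta_a^{-1}$ are $C^{1,1}$, with
$$\nabla W_a=(H,-P)\circ\Theta_a^{-1}.\tag{11}$$
By (9), $V=\min_aW_a$ near this point.

Distinct characteristics through the same point have distinct costates, so $\nabla_xW_a\ne\nabla_xW_b$ for $a\ne b$. Hence $\{W_a=W_b\}$ is a $C^1$ hypersurface, and so is each of its time sections in $\mathbf R^n$.

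Let $S$ consist of $\Theta(\mathcal C)$ and of the points where the minimum is attained by at least two branches. This set is closed. Theorem 4.2 and a countable covering give the dimension bounds. Near any point outside $S$, the function $V$ equals a single $W_a$, which proves i).

*Proof of ii).* Remove, in addition to $S$, the images of the exceptional sets in Theorem 4.2 i). If a local bi-Lipschitz homeomorphism has Taylor expansions of every order at a point, then so has its inverse at the image point. By (11), $\nabla V$ has expansions of every order at the remaining points, and so has $V_x(t,\cdot)$ in the case of fixed $t$. Integration along segments gives ii).

*Proof of iii).* Let $(t,x)\notin S$, and let $\xi_0$ be the endpoint of its optimal characteristic. Suppose that $\xi_0$ is outside the exceptional set of Theorem 2.2 for $\vartheta=T-t$. This excludes a set of $x$ of dimension at most $n-1$.

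The matrix $(X_\xi,P_\xi)(s,\xi_0)$ is injective, and it solves the variational equation of (3) for every active piece. It is thus enough to show that $X_\xi(s,\xi_0)$ is invertible for all $s\in[t,T]$, and to take $R=P_\xi X_\xi^{-1}$. We use the propagation of regularity along optimal trajectories, in the spirit of [6, 3].

All characteristics with $\xi$ near $\xi_0$ are optimal on $[t,T]$. Fix such a $\xi$, a time $s$, and a point $y$ near $X(s,\xi)$. Let $y(\cdot)$ be the trajectory through $(s,y)$ driven on $[t,T]$ by the control $u$ of this characteristic. The adjoint equation gives
$$\langle P,\,y(\cdot)-X\rangle'=L(\cdot,y(\cdot),u)-L(\cdot,X,u)+O\big(|y-X(s,\xi)|^2\big).$$

The cost of $y(\cdot)$ on $[s,T]$ bounds $V(s,y)$ from above. The dynamic programming principle on $[t,s]$ bounds it from below, and $V(t,\cdot)$ is $C^{1,1}$ near $x$ with gradient $-P(t,\xi)$ at $X(t,\xi)$. Together these bounds yield
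$$\big|V(s,y)-V(s,X(s,\xi))+\langle P(s,\xi),y-X(s,\xi)\rangle\big|\le C|y-X(s,\xi)|^2,$$
uniformly for $\xi$ near $\xi_0$.

Comparing this estimate for $\xi$ and for $\xi_0$, we get
$$|P(s,\xi)-P(s,\xi_0)|\le C|X(s,\xi)-X(s,\xi_0)|.$$
Thus $|P_\xi v|\le C|X_\xi v|$ for all $v$. Since $(X_\xi,P_\xi)$ is injective, $X_\xi$ is invertible. $\square$

We end with three examples showing the limits of Theorem 5.1.

**Example** — *The set excluded in ii) may be dense in an open set.* Take $n=m=1$, $f=g=0$, $\varphi=0$, $U=[0,1]$ and
$$L=\tfrac12u^2-b(t,x)u,\qquad b(t,x)=\sum_i\chi_i(t)(x-q_i).$$
Here $(q_i)$ enumerates the rationals of $]0,1[$. The $\chi_i$ are nonzero smooth functions with values in $[0,1]$. Their supports are disjoint, lie in $]0,T[$ and converge to $T$, and they are so small that $b\in C^\infty$. For $x\in[0,1]$,
$$V(t,x)=-\frac12\sum_i\Big(\int_t^T\chi_i^2\Big)\big((x-q_i)_+\big)^2 .$$
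For every $t<T$, the function $V(t,\cdot)$ is $C^2$ on no subinterval of $[0,1]$.

**Example** — *Hypothesis H₂) cannot be replaced by convexity.* Delete the term $u^2/2$ above. Then
$$V(t,x)=-\sum_i\Big(\int_t^T\chi_i\Big)(x-q_i)_+ ,$$
whose corners are dense in $[0,1]$ for every $t<T$.

**Example** — *Hypothesis H₃) cannot be replaced by compactness and convexity of $U$.* Let $\phi(0)=0$ and let $4\phi'$ be the Cantor function on $[0,1]$. The function
$$\gamma(v)=\sqrt{1+v^2+2\phi(v)}-1$$
is convex on $[0,1]$, because $\phi$ is convex and $1+v^2\ge(v+\frac14)^2$ there. Take $T=1$ and
$$x'=u_1,\qquad L=\tfrac12|u|^2+u_2,\qquad\varphi(x)=-x^2,\qquad U=\{0\le u_1\le1,\ \gamma(u_1)\le u_2\le1\}.$$
The minimum of $L$ over $u_2$ is $u_1^2+\phi(u_1)$. Jensen's inequality then gives
$$V(0,x)=-x^2+\min_{0\le v\le1}\big(\phi(v)-2xv\big).$$
This function has a corner whenever $8x$ is a dyadic rational in $]0,1[$. So the shocks at time $0$ are dense in $[0,\frac18]$, although $\nabla H$ is Lipschitz.
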